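# A square-root law separates permanent from transient in-context learning in a minimal model

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) can appear early in training and then fade as a network memorizes its data. Which data distributions prevent this? We study the question in a version of the minimal model of Nguyen and Reddy. An attention head and an MLP with one leaky-ReLU hidden layer are trained jointly, by unregularized gradient flow, on orthogonal items with random labels. Let $p_k$ be the frequency of the $k$th most common item. If $\log(1/p_k)/\sqrt{k}\to0$, we prove that ICL accuracy converges to one. If this ratio eventually increases to infinity and the first layer is initialized at a sufficiently small scale, we prove that ICL accuracy converges to chance. The critical tail is therefore $e^{-\sqrt k}$. Every finite dataset lies on its light side, and every untruncated Zipf law lies on its heavy side. Permanence under Zipf laws extends to MLPs of any depth. For general transformers with a Gaussian-initialized embedding table, trained by gradient flow on randomly labeled Zipf data of exponent $\alpha>1$, we also show that a training loss of $o(t^{-(\alpha-1)/\alpha})$ forces ICL on unseen targets. This rate is optimal.

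## 1 Introduction

A transformer can predict the label of an item by finding it in the context, or by recalling it from its weights. These strategies are called in-context learning (ICL) and in-weights learning (IWL). Which one a network adopts depends on the number of items in its training data and on their rank-frequency distribution (Chan et al., 2022). It also depends on how long the network is trained. Singh et al. (2023) found that ICL can disappear even when it suffices to solve every training sequence. More classes, or a moderate Zipfian skew, slowed this decline without stopping it.

Nguyen & Reddy (2024) proposed that ICL and IWL are carried out by nearly independent sub-circuits, which compete through the loss they leave unexplained. Their minimal model accounts for a task diversity threshold for *acquiring* ICL in terms of the rates at which the sub-circuits learn. It attributes the later *loss* of ICL to regularization of the attention head. Gibson et al. (2026) and Musat et al. (2026) study circuit competition in deeper networks, and Singh et al. (2025) examine the circuits involved in transience.

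Other accounts of transience use the fact that a memorizing predictor eventually fits a finite set of tasks better than a generalizing one (Park et al., 2024; Carroll et al., 2025; Cagnetta & Christensen, 2026; Turnbull & Simon, 2026). Chan et al. (2025) prove a result of this kind for a gated model, and leave open the case in which both strategies can perform equally well. To our knowledge, no sharp condition on the item frequencies is known under which ICL survives unlimited training.

**Contributions and outline.** We give such a condition for a version of the minimal model with orthogonal items and one leaky-ReLU hidden layer (Theorem 1). ICL is acquired and kept when the frequencies decay more slowly than $e^{-\sqrt k}$ on a logarithmic scale. It is lost when they decay faster, given a monotonicity condition on the tail and a small first-layer initialization. The network can memorize any number of items in both cases, so the transition is set by learning rates. Unlike the threshold for early acquisition, it depends on the tail of the distribution and not on its entropy.

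We then relax the architecture. ICL is still lost when the head is replaced by any separate circuit with bounded features and a linear readout (Theorem 2). It is still kept, for tails heavier than $e^{-k^{1/3}}$, when the MLP has any depth (Theorem 3). Finally, we drop the independence of the sub-circuits and prove a sharp limit on how fast a network can fit Zipfian data without ICL (Theorem 4). Proofs not given in the main text are in the Appendix.

## 2 Task formulation

Items $k=1,2,\dots$ have frequencies $p_1\ge p_2\ge\dots\ge0$ that sum to one. Zeros are allowed, so finite datasets are included. We write
$$E_k=\log(1/p_k)\in[0,\infty].$$
Before training, each item receives an independent uniform label $\ell_k=\pm1$. A sequence consists of $N\ge2$ labeled items followed by an unlabeled target, which is item $k$ with probability $p_k$.

We use the idealizations under which Nguyen & Reddy (2024) derive their loss. Items are orthonormal, the context contains exactly one copy of the target, and the other context labels $y_1,\dots,y_{N-1}$ are independent uniform signs. We make no large-$N$ or Taylor approximation.

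Since the items are orthonormal, the first layer of the MLP assigns a separate vector $u_k\in\mathbb R^d$ to each item. We call it the item's embedding. The two logits are
$$z_{\rm MLP}=a^T\varphi(u_k),\qquad z_{\rm ATT}=w\,\frac{e^\beta\ell_k+\sum_{j=1}^{N-1}y_j}{e^\beta+N-1},\tag{1}$$
where $\varphi(x)=\max(x,\gamma x)$ acts on each coordinate and $0<\gamma\le1$. The margin is $Z=\ell_k(z_{\rm MLP}+z_{\rm ATT})$, and the loss is $\mathcal L=\mathbb E\log(1+e^{-Z})$. We write $m_k=\ell_ka^T\varphi(u_k)$ for the MLP's share of the margin. When $a\ne0$, the embeddings can be chosen to give arbitrary values of the $m_k$, so capacity is unlimited.

The embeddings start at $u_k(0)=s\xi_k$, where $s>0$ and the $\xi_k\sim\mathcal N(0,I_d)$ are independent of each other and of the labels. The other parameters start at fixed values $a_0\ne0$, $w_0\ge0$ and $\beta_0\in\mathbb R$. All parameters follow gradient flow on $\mathcal L$, without regularization. With $\sigma$ the logistic function, the MLP obeys
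$$\dot u_{kj}=r_k\ell_k\varphi'(u_{kj})a_j,\qquad \dot a_j=\sum_kr_k\ell_k\varphi(u_{kj}),\qquad r_k=p_k\,\mathbb E[\sigma(-Z)\mid k].\tag{2}$$
Any choice of $\varphi'(0)\in[\gamma,1]$ gives the same trajectory, because the substitution $\tilde u_{kj}=\int_0^{u_{kj}}dx/\varphi'(x)$ makes the equations locally Lipschitz.

The **ICL accuracy** $\mathcal A(t)$ is the probability that $Z>0$ when the target is a new item. Such an item has a fresh label, which its copy in the context displays, and an untrained embedding $s\xi$. "Almost surely" refers to the draw of the training labels and initial embeddings.

## 3 Results

### 3.1 The tail of the item distribution determines the fate of ICL

**Theorem 1.** *Consider the model of Section 2, with $N,d,\gamma,a_0,w_0,\beta_0$ fixed.*

*(a) (Permanence.) Suppose $E_k/\sqrt k\to0$. For every $s>0$, almost surely $\mathcal A(t)\to1$.*

*(b) (Loss.) Suppose $E_k/\sqrt k$ is eventually nondecreasing and tends to infinity, which includes every finite dataset. Almost surely there is an $s_*>0$, depending on $(p_k)$ and $(\xi_k)$, such that $\mathcal A(t)\to1/2$ for every $0<s\le s_*$. Each training item is then eventually assigned its stored label, whatever the context says.*

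*(c) (Acquisition.) For every $\epsilon>0$ there are $t_\epsilon,\kappa>0$, independent of $(p_k)$, with the following property. With probability at least $1-\epsilon$, for all $0<s\le1$,*
$$\mathcal A(t)\ge1-\epsilon\qquad\text{whenever}\qquad t_\epsilon\le t\le\exp\!\big(\kappa/\sqrt{p_1}\big).$$

For $p_k\propto e^{-k^b}$ and small $s$, ICL is thus permanent when $b<1/2$ and lost when $b>1/2$. Parts (b) and (c) together give transience. On $K$ equally frequent items, with $K$ large and $s$ small, ICL is acquired with high probability, lasts until at least time $e^{\kappa\sqrt K}$, and then decays to chance. In contrast, ICL is permanent if a single item has 99% of the mass and the rest follows an untruncated Zipf law.

The square root has a simple interpretation. By time $t$, the items that matter are roughly those with $p_k\ge1/t$, and their margins must be of order $\log t$. Suppose there are $n$ of them. The head supplies these margins with squared norm $(\log t)^2$, whereas the MLP needs squared norm $\sqrt n\log t$. The two costs are equal when $n\approx(\log t)^2$, that is, when $p_n\approx e^{-\sqrt n}$. For a fixed finite dataset, Nacson et al. (2019) showed that norm comparisons of this kind favor the branch of higher degree. Here $n$ grows during training, and we must follow the trajectory itself.

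### 3.2 The two sub-circuits share a clock

Define
$$c_1=\sum_kr_k,\qquad I(t)=\int_0^tc_1\,dt',\qquad A(t)=\max_{t'\le t}\|a(t')\|,\qquad T=\log(e+t).\tag{3}$$
The idea of measuring progress by the integrated error $I$ is due to Nguyen & Reddy (2024). They compute it for the MLP alone, and we compute it for the joint network. Below, $C$ denotes a positive constant that may change from line to line and never depends on time.

**Lemma 1.** *Whatever the MLP does, $0\le w\le w_0+I$, and $\ell_kz_{\rm ATT}\ge I/4-C$ on every sequence. The constant depends only on $N,w_0,\beta_0$.*

The next bound is a convexity estimate of the type used for logistic regression by Ji & Telgarsky (2018).

**Lemma 2.** *Suppose $Z$ is linear in a parameter vector $b$ that follows gradient flow. For all $t'\le t$,*
$$\tfrac12\|b(t')\|^2+\int_0^{t'}\mathcal L\le\tfrac12\|b(0)\|^2+1+T\,I(t).\tag{4}$$

Take $b=(a,w)$. Lemma 1 gives $w\ge I/4-C$, so (4) forces $I\le CT$. Substituting this back into (4), and using that $\mathcal L$ is nonincreasing, we obtain
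$$I\le CT,\qquad A\le CT,\qquad\int_0^t\mathcal L\le CT^2,\qquad\mathcal L(t)\le CT^2/t.\tag{5}$$
These constants depend only on $N,a_0,w_0,\beta_0$. By (2), the total movement of the embeddings satisfies
$$\sum_k\|u_k(t)-u_k(0)\|\le AI\le CT^2.\tag{6}$$
The loss therefore falls almost as fast as $1/t$, while only $O((\log t)^2)$ embeddings move appreciably.

### 3.3 Heavy tails force generalization

A training item whose embedding has barely moved resembles a test item. We make this precise for a broad class of networks.

A **tame network** computes a logit $F(u_k,\ell_k,\zeta;\theta)$. Here $\theta$ is a finite-dimensional parameter, and $\ell_k$ is the label shown with the target's copy. The finite-dimensional vector $\zeta$ describes the rest of the sequence and is drawn independently of the target. It may contain the position of the copy and the current embeddings and labels of the other context items.

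We require $F$ to be definable in an o-minimal expansion of the real field. By Wilkie (1996), this covers finite compositions of arithmetic operations, square roots, maxima and exponentials. It includes (1), as well as transformers of any fixed size built from softmax attention, LayerNorm and ReLU layers. The ICL accuracy is measured with a new target and the training distribution of $\zeta$.

**Lemma 3.** *Fix a tame network and $s,\epsilon>0$. There is a $\delta>0$, and almost surely an $n_0$, such that the following holds for all $n\ge n_0$ with $p_n>0$ and all parameter values. If at most $\epsilon n$ items have $\|u_k-u_k(0)\|>\delta$, then*
$$1-\mathcal A\le3\epsilon+\frac{\mathcal L}{np_n\log2}.\tag{7}$$

*Proof of Theorem 1(a).* Fix $\epsilon$. By (6), the hypothesis of Lemma 3 holds at large $t$ with $n=\lceil CT^2/(\epsilon\delta)\rceil$. The tail assumption gives $E_n=o(T)$, so $p_n=t^{-o(1)}$. By (5), the last term of (7) tends to zero. Now let $\epsilon\to0$ along a sequence. ∎

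### 3.4 Under light tails, the MLP outgrows any bounded in-context circuit

The loss of ICL does not depend on the particular form of the attention head.

**Theorem 2.** *Replace the head in (1) by $z_{\rm ATT}=v^T\Psi$, where $v$ follows gradient flow and $\Psi$ is any feature vector of the sequence with $\|\Psi\|\le1$. The features may change arbitrarily during training, but do not involve the parameters of the MLP. The contexts may have any distribution. Under the tail assumption of Theorem 1(b), almost surely there is an $s_*>0$, independent of $\Psi$, such that*
$$\|v(t)\|/\|a(t)\|\to0\quad\text{and}\quad\mathcal A(t)\to1/2\qquad\text{for all }0<s\le s_*.$$
*For a finite dataset, $|\mathcal A(t)-1/2|=O\big(\log\log t/\sqrt{\log t}\big)$.*

For example, $\Psi$ may be the normalized output of a separate transformer of any depth.

The proof uses a feedback loop. Suppose $n$ items matter. A hidden unit whose output weight is much larger than $\sqrt n$ cannot change sign, and the MLP's norm then doubles whenever $I$ advances by order $\sqrt n$. This keeps $I$, and hence the in-context logit, small. The MLP must then supply the training margins itself, which makes it large enough to keep the sign fixed when further items begin to matter. The loop closes when $n=o((\log t)^2)$. On a new item, the MLP's output is unrelated to the label and eventually overwhelms the in-context prediction.

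### 3.5 Deep MLPs and general transformers

In this subsection, a gradient flow is a locally absolutely continuous path $\Theta(t)$ of all the parameters, with finite initial loss, that satisfies
$$\int_{t_1}^{t_2}\|\dot\Theta\|^2\,dt\le\mathcal L(t_1)-\mathcal L(t_2)\qquad(t_1\le t_2).\tag{8}$$
This holds with equality for smooth gradient flows and passes to limits of smoothed activations. In Theorem 3 we also require the last layer of the MLP, $w$ and $\beta$ to follow their gradients. The loss is smooth in these parameters.

**Theorem 3.** *Replace the MLP in (1) by a ReLU or leaky-ReLU network of any finite depth and width, with a linear last layer and arbitrary initial weights above the embeddings. If $E_k=o(k^{1/3})$, then for every $s>0$, almost surely $\mathcal A(t)\to1$ along every gradient flow. With the exponential loss $\mathbb Ee^{-Z}$ in place of cross-entropy, $E_k=o(\sqrt k)$ suffices.*

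This covers the three-layer MLP of Nguyen & Reddy (2024) under every untruncated Zipf law. Our last result makes no assumption about sub-circuits.

**Theorem 4.** *Let $p_k\propto k^{-\alpha}$ for all $k\ge1$, with $\alpha>1$. Fix a tame network and $s>0$, with labels and embeddings initialized as in Section 2. Almost surely, every gradient flow with*
$$\mathcal L(t)=o\big(t^{-(\alpha-1)/\alpha}\big)$$
*has $\mathcal A(t)\to1$. The statement is false with $O$ in place of $o$.*

The exponent is the one that Hutter (2021) obtained for a lookup table as a function of sample size. Theorem 4 shows that no tame architecture beats it under gradient flow without acquiring ICL.

## 4 Relation to experiments

We report no new experiments. The theorems agree qualitatively with two existing observations and suggest a further test.

**Transience without regularization.** Singh et al. (2023) observe transience without weight decay. Nguyen & Reddy (2024) argue that their minimal model needs regularization, since $w$ otherwise keeps growing. In our version $w$ also keeps growing after acquisition, yet ICL can be lost. The relevant comparison is between $w$ and the MLP's output on new items.

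**Finite Zipfian datasets.** Singh et al. (2023) find that a Zipfian skew over a fixed set of classes does not eliminate transience. Within our model, Theorem 1 identifies the truncation as the cause.

**Adding a rare tail.** In our model, mixing any positive fraction of untruncated Zipfian data into a finite dataset makes the limiting ICL accuracy equal to one. Whether a comparable effect appears on practical timescales could be tested in larger transformers.

## 5 Conclusion

In the model studied here, the long-run outcome of the competition between memorization and generalization is set by how quickly new items become relevant. The head reduces the loss so efficiently that only about $(\log t)^2$ embeddings can move by time $t$. If far more items than this matter, the network must rely on the context. If far fewer matter, then under the conditions of Theorem 1(b) the MLP takes over.

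Several questions remain. We do not treat the borderline case $E_k\asymp\sqrt k$ or irregular tails. The loss of ICL is proved only for one leaky-ReLU hidden layer, additive sub-circuits and a small initialization. For deep MLPs under cross-entropy, we do not know whether the exponent $1/3$ can be raised to $1/2$. Finally, all our results concern gradient flow on the population loss. Minibatch SGD takes a finite step when it first meets a rare item, and its critical tail may differ.

## References

- A. Brutzkus, A. Globerson, E. Malach, S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. ICLR, 2018.
- F. Cagnetta, C. L. Christensen. In-context learning before specialisation: theory of learning in a solvable topic model. arXiv:2610.21901, 2026.
- L. Carroll et al. Dynamics of transient structure in in-context linear regression transformers. arXiv:2501.17745, 2025.
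- B. Chan, X. Chen, A. György, D. Schuurmans. Toward understanding in-context vs. in-weight learning. ICLR, 2025.
- S. C. Y. Chan et al. Data distributional properties drive emergent in-context learning in transformers. NeurIPS, 2022.
- S. Du, W. Hu, J. D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
- C. Gibson, W. Cui, G. Reddy. Distinct mechanisms underlying in-context learning in transformers. arXiv:2604.12151, 2026.
- M. Hutter. Learning curve theory. arXiv:2102.04074, 2021.
- Z. Ji, M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.
- M. C. Laskowski. Vapnik–Chervonenkis classes of definable sets. J. London Math. Soc., 1992.
- A. Macintyre, E. Sontag. Finiteness results for sigmoidal "neural" networks. STOC, 1993.
- T. Musat, T. Pimentel, N. Zucchet, T. Hofmann. Invariant learning dynamics of transformers in inductive reasoning tasks. arXiv:2607.11875, 2026.
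- M. S. Nacson, S. Gunasekar, J. D. Lee, N. Srebro, D. Soudry. Lexicographic and depth-sensitive margins in homogeneous and non-homogeneous deep models. ICML, 2019.
- A. Nguyen, G. Reddy. Differential learning kinetics govern the transition from memorization to generalization during in-context learning. arXiv:2412.00104, 2024.
- C. F. Park et al. Competition dynamics shape algorithmic phases of in-context learning. arXiv:2412.01003, 2024.
- A. K. Singh et al. The transient nature of emergent in-context learning in transformers. NeurIPS, 2023.
- A. K. Singh et al. Strategy coopetition explains the emergence and transience of in-context learning. arXiv:2503.05631, 2025.
- J. Turnbull, J. Simon. You don't need feature learning to do in-context learning. arXiv:2611.13431, 2026.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl., 1971.
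- A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc., 1996.

## A Appendix

### A.1 The attention head and the readout

*Proof of Lemma 1.* Write $\ell_kz_{\rm ATT}=w\psi$, where
$$\psi=\frac{e^\beta+\ell_k\sum_jy_j}{e^\beta+N-1},\qquad\mu=\frac{e^\beta}{e^\beta+N-1}.$$
Then $\mathbb E[\psi\mid k]=\mu$, $\;2\mu-1\le\psi\le1$, and $\partial_\beta\psi=\mu(1-\psi)$. Let a prime denote $d/dI$, and let $\langle\cdot\rangle$ be the average over sequences weighted by $\sigma(-Z)/c_1$. The head obeys
$$w'=\langle\psi\rangle,\qquad\beta'=w\mu\,(1-\langle\psi\rangle).$$
In particular, $w\le w_0+I$.

For a given target, the weights of any two contexts differ by a factor of at most $e^{2|w|}$. Hence $|\langle\psi\rangle-\mu|\le e^{2|w|}-1$. It follows that $w'>0$ at $w=0$, so $w$ stays nonnegative. Therefore $\beta$ is nondecreasing and $\mu\ge\mu_0$, its initial value. Choose $w_*>0$ with $e^{2w_*}-1=\mu_0/2$. Then $w'\ge\mu_0/2$ whenever $w\le w_*$, so $w\ge w_*$ once $I\ge2w_*/\mu_0$.

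Since $w\ge0$, the weight $\sigma(-m_k-w\psi)$ is nonincreasing in $\psi$, which gives $\langle\psi\rangle\le\mu$. Once $w\ge w_*$, we thus have
$$(e^\beta)'\ge e^\beta w\mu(1-\mu)=(N-1)\mu^2w\ge\mu_0^2w_*.$$
So there is an $I_0$, depending only on $N$ and $\beta_0$, such that $\mu\ge3/4$ for $I\ge I_0$. In that range $\psi\ge1/2$ and $w'\ge1/2$, so $w\psi\ge(I-I_0)/4$. For $I\le I_0$ we have $w\psi\ge-w_0-I_0$. ∎

*Proof of Lemma 2.* Let $f(z)=\log(1+e^{-z})$. Linearity gives $\frac d{dt}\frac12\|b\|^2=\mathbb E[Z\sigma(-Z)]$. Hold $T=\log(e+t)$ fixed. Convexity of $f$ gives
$$f(Z)+Z\sigma(-Z)\le f(T)+T\sigma(-Z).$$
Take expectations, integrate over $[0,t']$, and use $t'f(T)\le te^{-T}\le1$. ∎

### A.2 Items whose embeddings have not moved

We use three standard facts. Their application to neural networks goes back to Macintyre & Sontag (1993).

1. In an o-minimal structure, the members of a definable family of subsets of $\mathbb R$ are unions of a uniformly bounded number of intervals and points (van den Dries, 1998, Chapter 3).
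2. A definable family of subsets of a Euclidean space has finite VC dimension (Laskowski, 1992).
3. For such a family, the empirical frequencies of an i.i.d. sample converge almost surely to the true probabilities, uniformly over the family (Vapnik & Chervonenkis, 1971).

*Proof of Lemma 3.* Let $P$ be the law of a new pair $(s\xi,\ell)$, and let $e_1,\dots,e_d$ be the coordinate vectors. For given $(\theta,\zeta)$, define
$$B_0=\{(u,\ell):\ell F(u,\ell,\zeta;\theta)\le0\},$$
$$B_j=\{(u,\ell):(u+he_j,\ell)\in B_{j-1}\text{ for all }|h|\le\delta\},\qquad j=1,\dots,d.$$
A point of $B_d$ remains in $B_0$ when its embedding moves by at most $\delta$.

Each $B_j$ ranges over a definable family with parameters $(\theta,\zeta,\delta)$. By fact 1, there is an $M$ such that $B_{j-1}$ meets every line parallel to $e_j$ in at most $M$ intervals or points, for all values of these parameters. Passing to $B_j$ removes length at most $2\delta$ from each interval. Integrating the Gaussian density along these lines gives
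$$P(B_0\setminus B_d)\le\frac{2dM\delta}{s\sqrt{2\pi}}.$$
Choose $\delta$ so that this is at most $\epsilon$.

By facts 2 and 3, almost surely there is an $n_0$ such that, for all $n\ge n_0$ and all $(\theta,\zeta)$, at least $n(P(B_d)-\epsilon)$ of the pairs $(u_k(0),\ell_k)$ with $k\le n$ lie in $B_d$. All but at most $\epsilon n$ of these items have $(u_k,\ell_k)\in B_0$. Each such item has frequency at least $p_n$ and loss at least $\log2$. The loss conditional on $\zeta$ is therefore at least $np_n(P(B_0)-3\epsilon)\log2$. Averaging over $\zeta$ gives (7). ∎

### A.3 Transience

We work in the setting of Theorem 2, with $s\le1$. We use $T\ge1$ as the time variable and write $I(T)$, $A(T)$ and $a(T)$. Constants may depend on $(p_k)$, $(\xi_k)$, $d$, $\gamma$, $a_0$ and $\|v(0)\|$. They do not depend on $s$ or $\Psi$.

**Preliminary bounds.** Since $\|\dot v\|\le c_1$, and by Lemma 2 with $b=(a,v)$,
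$$|z_{\rm ATT}|\le\|v\|\le\|v(0)\|+I,\qquad A^2\le CT(1+I).\tag{9}$$
Define
$$n(T)=\max\big(1,\#\{k:E_k\le4T\}\big).$$
The tail assumption gives
$$n(T)=o(T^2),\qquad n(2T)\le Cn(T).\tag{10}$$
The second bound is immediate for a finite dataset or for bounded $T$. Otherwise put $k=n(T)+1$. For large $T$, monotonicity gives $E_{4k}\ge2E_k>8T$, so $n(2T)<4k$.

Almost surely,
$$\sum_{k\le n}\|\xi_k\|^2\le Cn\ \text{ for all }n,\qquad\sum_k\sqrt{p_k}\,(1+\|\xi_k\|)\le C.\tag{11}$$
The first bound follows from the strong law of large numbers. The sum in the second has finite expectation. Fix a realization satisfying (11).

Because $I\le t\le e^T$, (9) gives $A\le Ce^T$. For $k>n(T)$ we have $r_k\le p_k\le e^{-2T}\sqrt{p_k}$. Hence, at all times up to $T$,
$$\int r_k\,dt\le\sqrt{p_k},\qquad\|u_k-u_k(0)\|\le C\sqrt{p_k}\qquad(k>n(T)).\tag{12}$$

**Balance between the layers.** For hidden unit $j$, set
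$$\Delta_{kj}=\ell_k\big(u_{kj}-u_{kj}(0)\big),\qquad\Delta_j=(\Delta_{kj})_{k\ge1},\qquad\rho_j^2=a_j(0)^2+\|\Delta_j\|^2.$$
Since $x\varphi'(x)=\varphi(x)$, (2) gives $\frac d{dt}a_j^2=\sum_k\frac d{dt}u_{kj}^2$. This is the conservation law of Du et al. (2018). The sum converges absolutely on bounded time intervals because $r_k\le p_k$. Integrating,
$$a_j^2=\rho_j^2+2s\sum_k\ell_k\xi_{kj}\Delta_{kj}.$$
Split the sum at $n=n(T)$. By Cauchy–Schwarz, (11) and (12), the last term has absolute value at most $Cs(\sqrt n\,\rho_j+1)$. So there is a constant $C'$ such that, with $\lambda^2=C'sn$,
$$|a_j^2-\rho_j^2|\le\tfrac12\rho_j^2+\tfrac14\lambda^2$$
at all times up to $T$. In particular,
$$\rho_j\ge\lambda\ \Rightarrow\ \tfrac12\rho_j\le|a_j|\le2\rho_j,\qquad\qquad\rho_j<\lambda\ \Rightarrow\ |a_j|<2\lambda.\tag{13}$$

The next lemma shows that a large unit keeps its sign. Its last step is a perceptron argument, in the spirit of Brutzkus et al. (2018).

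**Lemma 4.** *There is a constant $C_*$ such that, if $1\le T'\le T$ and $A(T')^2\ge C_*s\,n(T)$, then*
$$\|a(T)\|\ge\frac{A(T')}{C},\qquad I(T)-I(T')\le C\sqrt{n(T)}\Big(1+\log\frac{A(T)}{A(T')}\Big).$$

*Proof.* Take $C_*=64dC'$ and $n=n(T)$. Choose $T_1\le T'$ and $j$ with
$$|a_j(T_1)|\ge A(T')/\sqrt d\ge8\lambda.$$
By (13), $\rho_j(T_1)\ge|a_j(T_1)|/2\ge4\lambda$. Let $T_0$ be the last zero of $a_j$ before $T_1$, or the start of training if there is none. In either case $\|\Delta_j(T_0)\|\le\lambda$.

We have $\dot\Delta_{kj}=r_k\varphi'(u_{kj})a_j$. From $T_0$ until the next zero of $a_j$, every coordinate of $\Delta_j$ therefore moves monotonically. Thus
$$\big(a_j(0)^2+\|\Delta_j-\Delta_j(T_0)\|^2\big)^{1/2}$$
is nondecreasing on that interval. It differs from $\rho_j$ by at most $\lambda$. From $T_1$ until the next zero of $a_j$ or time $T$, whichever comes first, we get
$$\rho_j\ge\rho_j(T_1)-2\lambda\ge\rho_j(T_1)/2\ge2\lambda.$$
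By (13), $|a_j|\ge A(T')/(8\sqrt d)$ throughout. So $a_j$ has no zero in $[T_1,T]$, and the first claim follows.

Let $Q=\sum_{k\le n}\Delta_{kj}$. On $[T',T]$ its derivative has constant sign, and
$$|\dot Q|\ge\frac{\gamma A(T')}{8\sqrt d}\sum_{k\le n}r_k,\qquad|Q|\le\sqrt n\,\rho_j\le2\sqrt n\,A(T).$$
Integrate, and add the bounded contribution of the items $k>n$ from (11) and (12). This gives
$$I(T)-I(T')\le C\sqrt n\,A(T)/A(T').$$
Finally, cut $[T',T]$ at the successive times at which $A$ doubles. The hypothesis holds on each piece, since $A$ and $n$ are nondecreasing. Each piece contributes at most $C\sqrt n$. ∎

**Lemma 5.** *Let $G(T)=T^{1/2}n(T)^{1/4}$. There is a $T_*$, independent of $s$ and $\Psi$, such that $T\ge T_*$ and $I(T)\le T/8$ imply $A(T)\ge G(T)/C$.*

*Proof.* Let $n=n(T)$, and let $n'$ be the number of items with $E_k\le T/4$. For large $T$, (10) gives $n'=n(T/16)\ge n/C$.

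Suppose that at every time up to $T$ one of these items has $m_k<T/4$. By (9), that item has $Z\le3T/8+\|v(0)\|$ in every context, so $c_1\ge e^{-5T/8}/C$. Then $I(T)\ge(e^T-e)e^{-5T/8}/C$, which exceeds $T/8$ for large $T$.

Hence there is a time at which $m_k\ge T/4$ for all $k\le n'$. At that time,
$$\frac{n'T^2}{16}\le A(T)^2\sum_{k\le n}\|u_k\|^2\le CA(T)^2\big(A(T)^2+n\big).$$
The last step uses (11) and the bound $\rho_j\le\max(2|a_j|,\lambda)$ from (13). Thus $x=A(T)^2/n$ satisfies $x(x+1)\ge T^2/(Cn)$. By (10), the right side is at least 2 for large $T$. So $x\ge1$ and $2x^2\ge T^2/(Cn)$, which is the claim. ∎

*Proof of Theorem 2.*

**Step 1: the condition $I(T)\le T/8$ sustains itself.** Suppose it holds at some $T\ge T_*$, and put $n=n(T)$. By Lemma 5 and (10), after enlarging $T_*$ we have $A(T)^2\ge C_*n(2T)$. So Lemma 4 applies on $[T,2T]$. By (9) and Lemma 5,
$$\frac{A(2T)^2}{A(T)^2}\le\frac{C(1+I(2T))}{\sqrt n}.$$
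Using $1+\log x\le x$, we obtain
$$I(2T)-I(T)\le Cn^{1/4}\sqrt{1+I(2T)}\le\tfrac14I(2T)+C\sqrt n.$$
Therefore
$$I(2T)\le\tfrac43I(T)+C\sqrt{n(T)}.\tag{14}$$
The right side is at most $T/6+o(T)$. After enlarging $T_*$ once more, it is at most $2T/8$. By induction, the condition holds at $2^iT$ for every $i\ge0$. The final value of $T_*$ is still independent of $s$ and $\Psi$.

**Step 2: the condition is reached when $s$ is small.** Let $J$ be an even integer, chosen below, and suppose
$$s\le s_*:=\min\Big(1,\ \frac{\|a_0\|^2}{C_*\,n(2^J)}\Big).$$
Then Lemma 4 applies on every subinterval of $[1,2^J]$. Taking $T'=1$ and using $\sqrt{n(T)}\le CT$ gives $I(T)\le CTA(T)$. With (9) and $A\ge\|a_0\|$, this yields $A(T)\le CT^2$ for $T\le2^J$, where $C$ is independent of $J$.

Define
$$x_i=2^{-i}I(2^i),\qquad g_i=\log\frac{A(2^i)}{A(2^{i-1})},\qquad\eta_i=2^{-i}\sqrt{n(2^i)}.$$
Then $x_0=0$, $g_i\ge0$ and $\eta_i\to0$. The bound on $A$ gives $\sum_{i=1}^{i_0}(1+g_i)\le Ci_0$ for every $1\le i_0\le J$. Lemma 4 gives
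$$x_i\le\tfrac12x_{i-1}+C\eta_i(1+g_i)\qquad(1\le i\le J).$$
Summing, and splitting the sum at $i_0$,
$$\frac1J\sum_{i=1}^Jx_i\le C\Big(\frac{i_0}J+\sup_{i>i_0}\eta_i\Big).$$
Choose $i_0$ and then $J$ so that the right side is below $1/16$ and $2^{J/2}\ge T_*$. Neither choice depends on $s$ or $\Psi$. Some $i\in(J/2,J]$ then has $x_i\le1/8$, and Step 1 applies from $T=2^i$ onward.

**Step 3: the MLP dominates.** Since $G(2T)\ge\sqrt2\,G(T)$, (14) gives, for all large dyadic $T$,
$$\frac{I(2T)}{G(2T)}\le\frac4{3\sqrt2}\,\frac{I(T)}{G(T)}+C\Big(\frac{n(T)}{T^2}\Big)^{1/4}.$$
The coefficient $4/(3\sqrt2)$ is less than one, and the last term tends to zero. Hence $I(T)=o(G(T))$ along dyadic $T$. By (14), also $I(2T)=o(G(T))$. Lemmas 4 and 5 give $\|a\|\ge G(T)/C$ throughout $[T,2T]$. As $G\to\infty$, (9) shows that $\|v\|/\|a\|\to0$.

A new item's label is independent of its embedding. On the event $|z_{\rm MLP}|>\|v\|$, the prediction is therefore correct with probability exactly $1/2$. To bound the complementary event, choose $j$ with $|a_j|\ge\|a\|/\sqrt d$ and condition on the other coordinates of $\xi$. The logit $a^T\varphi(s\xi)$ is monotone in the remaining coordinate, with slope at least $\gamma s|a_j|$ in absolute value. Thus
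$$\big|\mathcal A-\tfrac12\big|\le P\big(|z_{\rm MLP}|\le\|v\|\big)\le\frac{\sqrt d\,\|v\|}{\gamma s\,\|a\|}\longrightarrow0.\tag{15}$$

For a finite dataset, $n(T)$ is bounded and $A\to\infty$. Lemma 4 then applies with one fixed $T'$ and all later $T$, so $I=O(\log A)$. With (9), this gives $I=O(\log T)$. Since $\|a\|\ge\sqrt T/C$ at large times, (15) gives the stated rate. ∎

*Proof of Theorem 1(b).* The head in (1) has the form required by Theorem 2, with $v=w$. So $\mathcal A\to1/2$. Step 3 also gives $w=o(T)$, because $G(T)=o(T)$. For any fixed item with $p_k>0$, (5) gives
$$p_k\log\big(1+e^{-m_k-w}\big)\le\mathcal L\le CT^2/t.$$
Hence $m_k\ge(1-o(1))T$. Eventually $m_k>w$, while $|z_{\rm ATT}|\le w$ for every context. ∎

### A.4 ICL acquisition

*Proof of Theorem 1(c).* Constants now depend only on $\epsilon$ and the fixed parameters of the theorem. Independence of the labels gives
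$$\mathbb E\Big\|\sum_kp_k\ell_k\varphi(\xi_k)\Big\|^2\le d\sum_kp_k^2\le dp_1.$$
By Markov's inequality, with probability at least $1-\epsilon$,
$$\Big\|\sum_kp_k\ell_k\varphi(\xi_k)\Big\|\le C\sqrt{p_1},\qquad\sum_kp_k\|\xi_k\|\le C.$$
Work on this event, and let $s\le1$.

For $\eta\in(0,1]$, consider the largest initial time interval on which $\|a\|\le\|a_0\|+1$ and $I\le\eta/\sqrt{p_1}$. There, the first inequality of (6) gives
$$\sum_kp_k\|u_k-u_k(0)\|\le p_1AI\le C\sqrt{p_1}.$$
As $\varphi$ is positively homogeneous and 1-Lipschitz, it follows that
$$\sum_kp_km_k\le C\sqrt{p_1},\qquad\sum_kp_k|m_k|\le C.$$

Let $\bar c=\mathbb E\,\sigma(-w\psi)$, with $\psi$ as in Section A.1. The law of $\psi$ does not depend on the target. By Jensen's inequality,
$$c_1\ge\bar c\sum_kp_ke^{-|m_k|}\ge\bar c/C.$$
Also, $m\,\sigma(-m-x)\le m\,\sigma(-x)$ for all real $m$ and $x$. Therefore
$$\frac d{dt}\frac{\|a\|^2}2=\sum_kr_km_k\le\bar c\sum_kp_km_k\le C\sqrt{p_1}\,c_1.$$
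Hence $\|a\|^2\le\|a_0\|^2+C\eta$. Choose $\eta$ small enough that the constraint on $a$ is never reached. By (5), the interval then contains all times with $T\le\eta/(C\sqrt{p_1})$. For a suitable $\kappa$, it contains every $t$ with $e\le t\le\exp(\kappa/\sqrt{p_1})$.

On this interval, $\dot I\ge\bar c/C\ge e^{-I}/C$, so $I\ge\log(t/C)$. By Lemma 1, a new item can be misclassified only if
$$(\|a_0\|+1)\|\xi\|\ge\tfrac14\log(t/C)-C.$$
This has probability at most $\epsilon$ once $t$ exceeds a constant $t_\epsilon\ge e$. ∎

### A.5 Deep MLPs and general transformers

Let $R(t)^2=\sum_k\|u_k(t)-u_k(0)\|^2$. At most $R^2/\delta^2$ embeddings have moved by more than $\delta$. Apply Cauchy–Schwarz and (8) on $[0,1]$ and on each interval $[2^i,2^{i+1}]$. This gives
$$R(t)\le\sqrt{\mathcal L(0)}+\sum_{0\le i\le\log_2t}\sqrt{2^i\mathcal L(2^i)}.\tag{16}$$

*Proof of Theorem 3.* Lemma 1 holds for any MLP. Lemma 2 applies with $b$ consisting of $w$ and the last layer. Hence the bounds on $I$ and $\mathcal L$ in (5) remain valid. Since $\mathcal L$ is nonincreasing, $2^i\mathcal L(2^i)\le2\int_{2^{i-1}}^{2^i}\mathcal L$. Applying Cauchy–Schwarz to (16) gives
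$$R(t)^2\le CT\Big(1+\int_0^t\mathcal L\Big)\le CT^3.\tag{17}$$
Apply Lemma 3 with $n=\lceil CT^3/(\epsilon\delta^2)\rceil$. The assumption $E_k=o(k^{1/3})$ gives $p_n=t^{-o(1)}$, so the last term of (7) tends to zero. Then let $\epsilon\to0$.

For the exponential loss, replace $\sigma(-Z)$ by $e^{-Z}$ in the definitions of $r_k$ and $I$. The initial loss is almost surely finite, because the MLP grows at most linearly in a Gaussian embedding. The proofs of Lemmas 1–3 use only these properties of the loss function $f$:

- $f$ is positive and convex, with $f(z)\le e^{-z}$;
- $-f'$ is positive and $\log(-f')$ is 1-Lipschitz;
- $f\ge\log2$ on $(-\infty,0]$.

All three hold for $f(z)=e^{-z}$. Now $\int_0^t\mathcal L=I\le CT$, so (17) improves to $R^2\le CT^2$. Taking $n$ of order $T^2$ shows that $E_k=o(\sqrt k)$ suffices. ∎

*Proof of Theorem 4.* The hypothesis says $t\mathcal L(t)=o(t^{1/\alpha})$. By (16), $R(t)^2=o(t^{1/\alpha})$. For any fixed $\epsilon$, Lemma 3 therefore applies at large times with $n=\lceil t^{1/\alpha}\rceil$. For this $n$,
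$$\frac{\mathcal L(t)}{np_n}\le C\mathcal L(t)\,t^{(\alpha-1)/\alpha}\longrightarrow0.$$
Letting $\epsilon\to0$ gives $\mathcal A\to1$.

For optimality, take $d=1$ and the lookup table $F=u_k$. Its ICL accuracy is always $1/2$. Its margins $m_k=\ell_ku_k$ increase and satisfy
$$\frac d{dt}e^{m_k}=p_k\sigma(m_k)\ge p_k\sigma(m_k(0)).$$
Hence $e^{m_k(t)}\ge\sigma(m_k(0))(1+p_kt)$, and
$$\mathcal L(t)\le\sum_k\big(1+e^{-m_k(0)}\big)\min(p_k,1/t).$$
The factors $1+e^{-m_k(0)}$ are i.i.d. with finite mean, so their partial averages are almost surely bounded. The weights $\min(p_k,1/t)$ are nonincreasing in $k$. Summation by parts gives
$$\mathcal L(t)\le C\sum_k\min(p_k,1/t)=O\big(t^{-(\alpha-1)/\alpha}\big).\qquad∎$$
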